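\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}

\newcommand{\bT}{\mathbb{T}}
\newcommand{\mr}[1]{\mathrm{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\br}{\bm{r}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{\bfseries Averages of characteristic polynomials for classical\\
compact symmetric spaces: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average of a product of characteristic polynomials for a classical compact symmetric
space of type BC is a Heckman--Opdam Jacobi polynomial of rectangular shape.
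We prove this by integration by parts, directly from the definition of that polynomial,
for all multiplicities with $k_1+k_2>-\frac12$, $k_2>-\frac12$ and $k_3>0$.
No Cauchy identity, Jack polynomial or knowledge of the spectrum of the Jacobi operator is needed.
The formula is Matsumoto's, with a sign and one dual parameter corrected.
A variant of the argument gives the type A formula, for the Macdonald weight with $-1<q,t<1$
and for the circular ensembles with $\beta>0$.

\smallskip\noindent
{\bf MSC-class}: primary 60B20; secondary 33C52, 05E05.\\
{\bf Keywords}: characteristic polynomial, random matrix, Jacobi polynomial, kernel identity,
compact symmetric space.
\end{abstract}

\section{Introduction}

Averages of characteristic polynomials of random matrices have been much studied since
Keating and Snaith \cite{KS} used them to model the Riemann zeta function.
For the compact classical groups, Bump and Gamburd \cite{BG} derived these averages from
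dual Cauchy identities, and Matsumoto \cite{Mat} carried their method over to the classical
compact symmetric spaces.
The purpose of this note is to obtain Matsumoto's formulas without such identities.

For a space of type BC, the nontrivial eigenvalues $z_1^{\pm1},\dots,z_n^{\pm1}$ of the
random matrix lie on the unit circle $\bT$, with density proportional to
$$
\Delta^{\mr{HO}}(\bz;k)=\prod_{1\le j<l\le n}|1-z_jz_l^{-1}|^{2k_3}|1-z_jz_l|^{2k_3}
\prod_{j=1}^n|1-z_j|^{2k_1}|1-z_j^2|^{2k_2},\qquad k=(k_1,k_2,k_3).
$$
We allow any real multiplicities satisfying
\begin{equation}\label{eq:range}
k_1+k_2>-\tfrac12,\qquad k_2>-\tfrac12,\qquad k_3>0 .
\end{equation}
The main theorem of \cite{Mat} (Theorem 5.1 there) expresses the average of $m$ characteristic
polynomials as the Jacobi polynomial of shape $(n^m)$ with certain dual multiplicities.
These involve $1/k_3$, so \eqref{eq:range} is the whole range of that theorem.
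As printed in the arXiv version, the statement is false already for $n=m=1$:
a sign and one of the dual multiplicities must be changed (Remark \ref{rem:correction}).
We prove the corrected statement, Theorem \ref{thm:BC}.

The corrected formula is known, and has several proofs.
Aomoto \cite{Aomoto} found the case $m=1$, for which Voit \cite{Voit} gives a probabilistic proof.
For general $m$, Kaneko \cite{Kaneko} solves a holonomic system by series of Jack polynomials,
while Barsky and Carpentier \cite{BC} combine Anderson's method with raising and lowering operators.
The proof in \cite{Mat} quotes the dual Cauchy identity for Jacobi polynomials from Mimachi's
work on Koornwinder polynomials \cite{Mimachi}.
Closest to the present note is Serban's earlier proof of that identity \cite{Serban}.
She shows that the kernel $\Pi=\prod_{i,j}(y_i-u_j)$ intertwines two Jacobi differential
operators; see also Halln\"as and Langmann \cite{HL}.

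The intertwining relation shows at once that the average $F(\by)$ of $\Pi$ is an eigenfunction.
One must then decide which eigenfunction it is.
The standard way is to show that the operator is triangular on monomials, compute its eigenvalues,
separate them, and identify its eigenfunctions with the orthogonal polynomials.
Serban handles the possible degeneracies by expanding in Jack polynomials and using their duality.
Our contribution is to remove this part of the proof.
We integrate $F$ against the kernel \emph{a second time}.
The result is annihilated by the Jacobi operator, so it has zero energy and is constant.
The vanishing of its nonconstant coefficients is exactly the orthogonality that defines the
Jacobi polynomial.
We have not seen this step in the literature.
The intertwining relation is not ours, but we include its short proof.

The note is arranged as follows.
In \S\ref{sec:def} we recall the definition of the Jacobi polynomials and rewrite it on an interval.
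The main theorem is proved in \S\ref{sec:BC}.
The type A formula, which is not needed for that proof, is treated in \S\ref{sec:A}.
In \S\ref{sec:spaces} we list the consequences for the individual symmetric spaces.

\section{Jacobi polynomials of rectangular shape}\label{sec:def}

Fix positive integers $n$ and $m$. Polynomials have real coefficients.
For partitions we write $\mu\le\lambda$ if $\mu_1+\dots+\mu_i\le\lambda_1+\dots+\lambda_i$ for all $i$.
Let $m^{\mr A}_\mu$ and $e_r$ be the monomial and elementary symmetric polynomials in
$\by=(y_1,\dots,y_m)$, and put $e_{\br}=e_{r_1}e_{r_2}\cdots$.
From the theory of symmetric polynomials we need only the fundamental theorem, in the form
\cite[I (2.3)]{Mac}
\begin{equation}\label{eq:em}
e_{\mu'}\in m^{\mr A}_\mu+\operatorname{span}\{m^{\mr A}_\nu \mid \nu<\mu,\ |\nu|=|\mu|\},
\end{equation}
where $\mu'$ is the conjugate partition.
The products of $n$ elementary symmetric polynomials are generated by
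\begin{equation}\label{eq:Pi}
\Pi(\bu,\by)=\prod_{j=1}^n\prod_{i=1}^m(y_i-u_j)
=\sum_{\br\in\{0,\dots,m\}^n}e_{\br}(\by)\prod_{j=1}^n(-u_j)^{m-r_j}.
\end{equation}

For $\mu$ of length at most $m$, let $m^{\mr{BC}}_\mu$ be the sum of the distinct monomials obtained from
$x_1^{\mu_1}\cdots x_m^{\mu_m}$ by permuting and inverting variables.
Heckman and Opdam's Jacobi polynomial $P^{\mr{HO}}_\lambda(\bx;k)$ is the unique element of
$m^{\mr{BC}}_\lambda+\operatorname{span}\{m^{\mr{BC}}_\mu\mid\mu<\lambda\}$ that is orthogonal to this span
for the weight $\Delta^{\mr{HO}}(\bx;k)$ on $\bT^m$.
(The triangular orthogonal family of \cite[\S5]{Mat} evidently has this property.)

Put
$$
a=k_1+k_2+\tfrac12,\qquad b=k_2+\tfrac12,\qquad \theta=k_3,
$$
so that \eqref{eq:range} reads $a,b,\theta>0$.
If $u_j=z_j+z_j^{-1}$ with $z_j\in\bT$, then $|1\mp z_j|^2=2\mp u_j$ and
$|1-z_jz_l^{-1}||1-z_jz_l|=|u_j-u_l|$, and Haar measure becomes $\dd u_j/(\pi\sqrt{4-u_j^2})$.
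Thus the normalized weight $\Delta^{\mr{HO}}$ becomes the probability density
\begin{equation}\label{eq:rho}
\rho_n(\bu;a,b,\theta)=\mr{const}\cdot\prod_{j=1}^n(2-u_j)^{a-1}(2+u_j)^{b-1}
\prod_{j<l}|u_j-u_l|^{2\theta}\qquad\text{on }[-2,2]^n .
\end{equation}

\begin{lem}\label{lem:def}
Let $V$ be the span of the $e_{\br}$ in \eqref{eq:Pi} with $\br\ne(m,\dots,m)$.
In the variables $y_i=x_i+x_i^{-1}$, the polynomial $P^{\mr{HO}}_{(n^m)}(\bx;k)$ is the unique
element of $e_m^n+V$ orthogonal to $V$ with respect to $\rho_m(\by;a,b,\theta)$.
\end{lem}

\begin{proof}
For $\mu$ of length at most $m$, the condition $\mu\le(n^m)$ means $\mu_1\le n$.
The corresponding $m^{\mr{BC}}_\mu$ span the symmetric polynomials in $\by$ of degree at most $n$
in each variable. By \eqref{eq:em}, so do the $e_{\br}$ in \eqref{eq:Pi}.
The monomial $(y_1\cdots y_m)^n$ has coefficient $1$ in $m^{\mr{BC}}_{(n^m)}$ and in $e_m^n$,
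and is absent from all other members of the two families.
Hence $V=\operatorname{span}\{m^{\mr{BC}}_\mu\mid\mu<(n^m)\}$ and $m^{\mr{BC}}_{(n^m)}\in e_m^n+V$.
\end{proof}

\section{Averages for the weight $\Delta^{\mr{HO}}$}\label{sec:BC}

Write $\langle\,\cdot\,\rangle_n^k$ for the average over $\bT^n$ with weight $\Delta^{\mr{HO}}(\bz;k)$, and let
$\Psi^{\mr{BC}}(\bz;x)=\prod_{j=1}^n(1+xz_j)(1+xz_j^{-1})$.
Define the dual multiplicities by
\begin{equation}\label{eq:dual}
\tilde k_1=\frac{k_1}{k_3},\qquad \tilde k_2=\frac{k_2+\frac12}{k_3}-\frac12,\qquad \tilde k_3=\frac1{k_3}.
\end{equation}
This replaces $(a,b,\theta)$ by $(a/\theta,b/\theta,1/\theta)$, and so preserves \eqref{eq:range}.

\begin{thm}\label{thm:BC}
Assume \eqref{eq:range}. For all nonzero complex numbers $x_1,\dots,x_m$,
\begin{equation}\label{eq:main}
\Big\langle\prod_{i=1}^m\Psi^{\mr{BC}}(\bz;-x_i)\Big\rangle_n^k
=(x_1\cdots x_m)^n\,P^{\mr{HO}}_{(n^m)}(x_1,\dots,x_m;\tilde k).
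\end{equation}
\end{thm}

Let $\rho=\rho_n(\bu;a,b,\theta)$ and $\tilde\rho=\rho_m(\by;a/\theta,b/\theta,1/\theta)$.
With $\sigma(s)=4-s^2$, $\tau(s)=b(2-s)-a(2+s)$ and $\partial_j=\partial/\partial u_j$, the Jacobi operator is
$$
Df=\frac1\rho\sum_{j}\partial_j\big(\sigma(u_j)\rho\,\partial_jf\big)
=\sum_j\Big(\tau(u_j)\partial_j+\sigma(u_j)\partial_j^2
+2\theta\sum_{l\ne j}\frac{\sigma(u_j)}{u_j-u_l}\partial_j\Big)f .
$$
For polynomials $f$ and $g$, integration by parts gives
\begin{equation}\label{eq:green}
\int(Df)\,g\,\rho\dd\bu=-\sum_j\int\sigma(u_j)\,\partial_jf\,\partial_jg\,\rho\dd\bu
=\int f\,(Dg)\,\rho\dd\bu .
\end{equation}
Indeed, $\sigma(u_j)\rho$ depends on $u_j$ through a product of \emph{positive} powers of
$2-u_j$, $2+u_j$ and the $|u_j-u_l|$.
This product is absolutely continuous and vanishes at $u_j=\pm2$.
Its derivative is bounded in $L^1(\mr{d}u_j)$ uniformly in the other variables, so Fubini's theorem applies.

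Let $\tilde D$ be the operator in $\by$ formed in the same way from $\tilde\rho$.
It has $\tau/\theta$ and $1/\theta$ in place of $\tau$ and $\theta$.
The one computation we need is the following identity of Serban.

\begin{prop}[{\cite[\S5]{Serban}}]\label{prop:kernel}
There is a constant $c$ such that $(D+\theta\tilde D)\Pi=c\,\Pi$.
\end{prop}

\begin{proof}
As in \cite[\S2.1]{HL}, we group the terms by pairs and triples of variables. Differentiation gives
\begin{alignat*}{3}
\frac{D\Pi}{\Pi}&=\sum_{i,j}\frac{\tau(u_j)}{u_j-y_i}
&&+2\sum_{j,\ i<h}\frac{\sigma(u_j)}{(u_j-y_i)(u_j-y_h)}
&&+2\theta\sum_{i,\ j\ne l}\frac{\sigma(u_j)}{(u_j-u_l)(u_j-y_i)},\\
\frac{\theta\tilde D\Pi}{\Pi}&=\sum_{i,j}\frac{\tau(y_i)}{y_i-u_j}
&&+2\sum_{j,\ i\ne h}\frac{\sigma(y_i)}{(y_i-y_h)(y_i-u_j)}
&&+2\theta\sum_{i,\ j<l}\frac{\sigma(y_i)}{(y_i-u_j)(y_i-u_l)}.
\end{alignat*}
Adding column by column, we get
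$$
\sum_{i,j}\tau[u_j,y_i]+2\sum_{j,\ i<h}\sigma[u_j,y_i,y_h]+2\theta\sum_{i,\ j<l}\sigma[u_j,u_l,y_i],
$$
where $f[s_0,\dots,s_d]=\sum_p f(s_p)/\prod_{p'\ne p}(s_p-s_{p'})$.
By Lagrange interpolation, this divided difference is the leading coefficient of $f$ when $\deg f=d$.
Since $\deg\tau=1$ and $\deg\sigma=2$, every term is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BC}]
Define two polynomials by
$$
F(\by)=\int\Pi(\bu,\by)\,\rho\dd\bu,\qquad H(\bu)=\int\Pi(\bu,\by)F(\by)\,\tilde\rho\dd\by .
$$
Since $\Psi^{\mr{BC}}(\bz;-x_i)=x_i^n\prod_j(y_i-u_j)$, the left side of \eqref{eq:main} is
$(x_1\cdots x_m)^nF(\by)$, and $F\in e_m^n+V$ by \eqref{eq:Pi}.
By Lemma \ref{lem:def}, it suffices to show that $F$ is orthogonal to $V$ with respect to $\tilde\rho$.

The sum \eqref{eq:Pi} is finite, so we may differentiate under the integrals.
By Proposition \ref{prop:kernel} and \eqref{eq:green},
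$$
(c-\theta\tilde D)F=\int(D\Pi)\,\rho\dd\bu=0,
$$
and then, by the same two facts,
$$
DH=\int\big((c-\theta\tilde D)\Pi\big)F\,\tilde\rho\dd\by
=\int\Pi\,\big((c-\theta\tilde D)F\big)\,\tilde\rho\dd\by=0 .
$$
Taking $f=g=H$ in \eqref{eq:green} gives $\sum_j\int\sigma(u_j)(\partial_jH)^2\rho\dd\bu=0$.
Hence $H$ is constant.
But by \eqref{eq:Pi}, the coefficient of $\prod_j(-u_j)^{m-r_j}$ in $H$ is $\int e_{\br}F\tilde\rho\dd\by$.
This integral therefore vanishes for every $\br\ne(m,\dots,m)$, as required.
\end{proof}

\begin{remark}\label{rem:correction}
Theorem 5.1 of \cite{Mat} has $\Psi^{\mr{BC}}(\bz;x_i)$ on the left of \eqref{eq:main}, and
$k'=(k_1/k_3,\ (k_2+1)/k_3-1,\ 1/k_3)$ in place of $\tilde k$. Both changes are necessary.
Take $n=m=1$ and put $\gamma(k)=2k_1/(k_1+2k_2+1)$.
By \eqref{eq:green}, $Du=\tau(u)$ has mean zero, so $u$ has mean $-\gamma(k)$. Thus
$$
\big\langle\Psi^{\mr{BC}}(z;x)\big\rangle_1^k=1-\gamma(k)x+x^2,\qquad
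xP^{\mr{HO}}_{(1)}(x;k')=1+\gamma(k')x+x^2 .
$$
For $SO(3)$, where $k=k'=(1,0,1)$, these are $1-x+x^2$ and $1+x+x^2$.
After the sign is repaired, $k=(\frac12,0,\frac12)$ still gives $\gamma(k)=\frac23$ and $\gamma(k')=\frac12$.
The multiplicities \eqref{eq:dual} agree with \cite[(5.3)]{Serban} and \cite[Corollary 4.7]{Voit}.
\end{remark}

\section{Averages for the weight $\Delta^{\mr{Mac}}$ and circular ensembles}\label{sec:A}

For $-1<q,t<1$, let $\langle\,\cdot\,\rangle_n^{(q,t)}$ be the average over $\bT^n$ with weight
$$
\Delta^{\mr{Mac}}(\bz;q,t)=\prod_{j\ne l}\frac{(z_j/z_l;q)_\infty}{(tz_j/z_l;q)_\infty},
\qquad (x;q)_\infty=\prod_{p\ge0}(1-xq^p).
$$
The Macdonald polynomial $P^{\mr{Mac}}_\lambda(\,\cdot\,;q,t)$ is the unique element of
$m^{\mr A}_\lambda+\operatorname{span}\{m^{\mr A}_\mu\mid\mu<\lambda,\ |\mu|=|\lambda|\}$
orthogonal to this span for $\Delta^{\mr{Mac}}$.
The Jack polynomial $P^{\mr{Jack}}_\lambda(\,\cdot\,;\alpha)$ is characterized in the same way by the weight
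$\prod_{j<l}|z_j-z_l|^{2/\alpha}$.
Put $\Psi^{\mr A}(\bz;\eta)=\prod_{j=1}^n(1+\eta z_j)$.

The next result is Theorem 3.1 of \cite{Mat}, and needs no correction.
The proof there is brief, given Macdonald's dual Cauchy identity and norm formula.
Applying the kernel twice avoids both.

\begin{thm}\label{thm:A}
Let $-1<q,t<1$, let $K$ and $L$ be positive integers, and let $\eta_1,\dots,\eta_{L+K}$ be complex numbers
with $\eta_1\cdots\eta_L\ne0$. Then
\begin{equation}\label{eq:A}
\Big\langle\prod_{i=1}^L\Psi^{\mr A}(\bz^{-1};\eta_i^{-1})\prod_{i=L+1}^{L+K}\Psi^{\mr A}(\bz;\eta_i)\Big\rangle_n^{(q,t)}
=(\eta_1\cdots\eta_L)^{-n}P^{\mr{Mac}}_{(n^L)}(\eta_1,\dots,\eta_{L+K};t,q).
\end{equation}
\end{thm}

Put $m=L+K$ and $(f,g)=\langle f(\bz)g(\bz^{-1})\rangle_n^{(q,t)}$. In place of $D$ we use Macdonald's operator
$$
Ef=(1-t)\sum_{j=1}^nA_j\,f(z_1,\dots,qz_j,\dots,z_n),\qquad A_j=\prod_{l\ne j}\frac{tz_j-z_l}{z_j-z_l}.
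$$
Let $(\ ,\ )^\sim$ and $\tilde E$ be the same objects in $y_1,\dots,y_m$, with $q$ and $t$ exchanged.
The following facts and their proofs are standard; see \cite[VI.3, VI.9]{Mac} and \cite{KNS}.

\begin{prop}\label{prop:A}
If $0<|q|,|t|<1$, then $(Ef,g)=(f,Eg)$ for polynomials $f,g$, and
$$
(E+\tilde E)\,\Pi(\bz,\by)=(1-t^nq^m)\,\Pi(\bz,\by),\qquad E1=1-t^n .
$$
\end{prop}

\begin{proof}
The factors of $A_j\Delta^{\mr{Mac}}$ that involve $z_j$ are $h(z_j/z_l)$ for $l\ne j$, where
$$
h(x)=\frac{(qx;q)_\infty(1/x;q)_\infty}{(qtx;q)_\infty(t/x;q)_\infty}=h\Big(\frac1{qx}\Big)
$$
is holomorphic on $1\le|x|\le1/|q|$.
In the $j$th term of $(Ef,g)$, substitute $z_j\mapsto1/(qz_j)$ and $z_l\mapsto1/z_l$ for $l\ne j$,
and move the $z_j$-contour back to $\bT$. The result is the $j$th term of $(Eg,f)=(f,Eg)$.

Next, the rational function
$$
-\frac1s\prod_{j=1}^n\frac{ts-z_j}{s-z_j}\prod_{i=1}^m\frac{qs-y_i}{s-y_i}
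$$
has as its residues at $s=z_j$ and $s=y_i$ the terms of $E\Pi/\Pi$ and $\tilde E\Pi/\Pi$.
Its residues at $0$ and $\infty$ are $-1$ and $t^nq^m$, and all the residues sum to zero.
The case $m=0$ gives $E1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Put $\phi=\prod_j(-z_j)^K$, $F(\by)=(\Pi,\phi)$ and $H(\bz)=(\Pi,F)^\sim$.
The substitution $\bz\mapsto-\bz^{-1}$ shows that the left side of \eqref{eq:A} is
$(\eta_1\cdots\eta_L)^{-n}F(\eta_1,\dots,\eta_m)$.
Let $U$ be the span of the $e_{\br}$ in \eqref{eq:Pi} with $\sum r_j=nL$ and $\br\ne(L,\dots,L)$.
The weight is invariant under rotation, so $F\in e_L^n+U$.
A partition $\mu$ of $nL$ satisfies $\mu\le(n^L)$ exactly when $\mu_1\le n$.
Hence, by \eqref{eq:em}, $U$ is spanned by the $m^{\mr A}_\mu$ of degree $nL$ with $\mu<(n^L)$, and
$e_L^n\in m^{\mr A}_{(n^L)}+U$.
It therefore suffices to show that
\begin{equation}\label{eq:orthA}
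(e_{\br},F)^\sim=0\qquad\text{for all $\br\in\{0,\dots,m\}^n$ having some $r_j<L$}.
\end{equation}
These quantities are continuous in $(q,t)$, so we may take $q$ and $t$ algebraically independent over $\mathbb Q$.

We have $E\phi=\varepsilon\phi$ with $\varepsilon=q^K(1-t^n)$.
Writing $\delta=1-t^nq^m-\varepsilon$, Proposition \ref{prop:A} gives
$$
(\delta-\tilde E)F=(\Pi,(E-\varepsilon)\phi)=0,\qquad (E-\varepsilon)H=(\Pi,(\delta-\tilde E)F)^\sim=0 .
$$
If $H\neq0$, let $\bz^\nu$ be its lexicographically highest monomial.
Sending $z_1,\dots,z_n$ to infinity one after another in $EH/H=\varepsilon$ yields
$\sum_jt^{n-j}q^{\nu_j}=\sum_jt^{n-j}q^K$, so $\nu_1=K$.
As $H$ is symmetric, it has degree at most $K$ in every variable. By \eqref{eq:Pi}, this is \eqref{eq:orthA}.
\end{proof}

\begin{cor}\label{cor:Jack}
For $\beta>0$, formula \eqref{eq:A} holds with the weight $\prod_{j<l}|z_j-z_l|^\beta$ on the left and
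$P^{\mr{Jack}}_{(n^L)}(\eta_1,\dots,\eta_{L+K};\beta/2)$ on the right.
\end{cor}

\begin{proof}
For $\theta>0$ and $0<q<1$, the function $|(x;q)_\infty/(q^\theta x;q)_\infty|$ on $\bT$ is at most
$\prod_{p\ge0}\frac{1+q^p}{1+q^{p+\theta}}\le e^{\max(1,\theta)}$.
Its logarithm $-\sum_{p\ge1}\frac{1-q^{\theta p}}{1-q^p}\operatorname{Re}x^p/p$ tends to $\theta\log|1-x|$
in $L^2(\bT)$ as $q\to1$.
Apply this with $\theta=\beta/2$ and with $\theta=2/\beta$.
By bounded convergence we may put $t=q^{\beta/2}$ and let $q\to1$ in $F$ and in \eqref{eq:orthA}.
The limiting relations characterize the Jack polynomial.
\end{proof}

\section{The ensembles of the classical compact symmetric spaces}\label{sec:spaces}

We take the eigenvalue distributions of the ensembles from \cite{Duenez}, as listed in \cite[\S6]{Mat}.

\subsection{Type A}

The spaces $U(n)/O(n)$, $U(n)$ and $U(2n)/Sp(2n)$ give the circular ensembles with $\beta=1,2,4$.
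The determinant $\det(I+\eta M)$ equals $\Psi^{\mr A}(\bz;\eta)$ in the first two cases and its square in the third.
The averages are given by Corollary \ref{cor:Jack}.

\subsection{Type BC}

For each space in the table, $\bz$ has density proportional to $\Delta^{\mr{HO}}(\bz;k)$, and
$\det(I-xM)=\big((1-x)^p\,\Psi^{\mr{BC}}(\bz;-x)\big)^d$.
Taking the polynomial $d$th root with constant term $1$, Theorem \ref{thm:BC} gives
$$
\Big\langle\prod_{i=1}^m\det(I-x_iM)^{1/d}\Big\rangle
=\prod_{i=1}^mx_i^n(1-x_i)^p\cdot P^{\mr{HO}}_{(n^m)}(x_1,\dots,x_m;\tilde k).
$$
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcccc}
\hline
type & space & $d$ & $p$ & $k$ & $\tilde k$\\
\hline
B & $SO(2n+1)$ & 1 & 1 & $(1,0,1)$ & $(1,0,1)$\\
C & $Sp(2n)$ & 1 & 0 & $(0,1,1)$ & $(0,1,1)$\\
D & $SO(2n)$ & 1 & 0 & $(0,0,1)$ & $(0,0,1)$\\
A III & $U(2n+r)/(U(n+r)\times U(n))$ & 1 & $r$ & $(r,\frac12,1)$ & $(r,\frac12,1)$\\
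BD I & $O(2n+r)/(O(n+r)\times O(n))$ & 1 & $r$ & $(\frac r2,0,\frac12)$ & $(r,\frac12,2)$\\
C I & $Sp(2n)/U(n)$ & 1 & 0 & $(0,\frac12,\frac12)$ & $(0,\frac32,2)$\\
C II & $Sp(4n+2r)/(Sp(2n+2r)\times Sp(2n))$ & 2 & $r$ & $(2r,\frac32,2)$ & $(r,\frac12,\frac12)$\\
D III-odd & $SO(4n+2)/U(2n+1)$ & 2 & 1 & $(2,\frac12,2)$ & $(1,0,\frac12)$\\
D III-even & $SO(4n)/U(2n)$ & 2 & 0 & $(0,\frac12,2)$ & $(0,0,\frac12)$\\
\hline
\end{tabular}
\end{center}
In the last five rows $\tilde k_2$ differs from the value in \cite{Mat}.

\section{Final comments}

The corrections of Remark \ref{rem:correction} also affect the type BC moments computed in \cite{Mat}.
These moments can be obtained without Jacobi polynomials.
By Selberg's formula \cite{FW}, the integral of the unnormalized weight in \eqref{eq:rho} equals
$$
4^{n(a+b)}\prod_{j=0}^{n-1}\frac{\Gamma(a+j\theta)\,\Gamma(b+j\theta)}{\Gamma(a+b+(n+j-1)\theta)}
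$$
up to a factor independent of $a$ and $b$.
Multiplying the weight by $\Psi^{\mr{BC}}(\bz;1)^m=\prod_j(2+u_j)^m$ replaces $b$ by $b+m$.
With $(s)_n=\Gamma(s+n)/\Gamma(s)$, we get under \eqref{eq:range}
$$
\big\langle\Psi^{\mr{BC}}(\bz;1)^m\big\rangle_n^k
=\prod_{i=0}^{m-1}\frac{4^n\big(\frac{b+i}\theta\big)_n}{\big(n-1+\frac{a+b+i}\theta\big)_n}
\sim\prod_{i=0}^{m-1}\frac{\sqrt\pi\;2^{2-(a+b+i)/\theta}}{\Gamma\big(\frac{b+i}\theta\big)}\;
n^{\frac{b+i}\theta-\frac12}
$$
as $n\to\infty$ with $m$ and $k$ fixed, by Stirling's formula.
For the moments of $\Psi^{\mr{BC}}(\bz;-1)$, exchange $a$ and $b$.

\begin{thebibliography}{KNS}

\bibitem[A]{Aomoto}
K. Aomoto, Jacobi polynomials associated with Selberg integrals,
SIAM J. Math. Anal. {\bf 18} (1987), 545--549.

\bibitem[BC]{BC}
D. Barsky and M. Carpentier, Polyn\^omes de Jacobi g\'en\'eralis\'es et int\'egrales de Selberg,
Electron. J. Combin. {\bf 3} (2) (1996), R1.

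\bibitem[BG]{BG}
D. Bump and A. Gamburd, On the averages of characteristic polynomials from classical groups,
Comm. Math. Phys. {\bf 265} (2006), 227--274.

\bibitem[D]{Duenez}
E. Due\~nez, Random matrix ensembles associated to compact symmetric spaces,
Comm. Math. Phys. {\bf 244} (2004), 29--61.

\bibitem[FW]{FW}
P. J. Forrester and S. O. Warnaar, The importance of the Selberg integral,
Bull. Amer. Math. Soc. {\bf 45} (2008), 489--534.

\bibitem[HL]{HL}
M. Halln\"as and E. Langmann, A unified construction of generalized classical polynomials associated with
operators of Calogero--Sutherland type, Constr. Approx. {\bf 31} (2010), 309--342; arXiv:math-ph/0703090.

\bibitem[K]{Kaneko}
J. Kaneko, Selberg integrals and hypergeometric functions associated with Jack polynomials,
SIAM J. Math. Anal. {\bf 24} (1993), 1086--1110.

\bibitem[KS]{KS}
J. P. Keating and N. C. Snaith, Random matrix theory and $\zeta(1/2+it)$,
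Comm. Math. Phys. {\bf 214} (2000), 57--89.

\bibitem[KNS]{KNS}
Y. Komori, M. Noumi and J. Shiraishi, Kernel functions for difference operators of Ruijsenaars type and
their applications, SIGMA {\bf 5} (2009), 054.

\bibitem[Mac]{Mac}
I. G. Macdonald, {\it Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.

\bibitem[Mat]{Mat}
S. Matsumoto, Moments of characteristic polynomials for compact symmetric spaces and Jack polynomials,
J. Phys. A {\bf 40} (2007); arXiv:math/0608751. Our references are to the arXiv version.

\bibitem[Mi]{Mimachi}
K. Mimachi, A duality of Macdonald--Koornwinder polynomials and its application to integral representations,
Duke Math. J. {\bf 107} (2001), 265--281.

\bibitem[S]{Serban}
D. Serban, Some properties of the Calogero--Sutherland model with reflections,
J. Phys. A {\bf 30} (1997); arXiv:hep-th/9701189.

\bibitem[V]{Voit}
M. Voit, Some martingales associated with multivariate Jacobi processes and Aomoto's Selberg integral,
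arXiv:1908.11257.

\end{thebibliography}

\end{document}
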